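\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\1}{\mathbf 1}

\begin{document}
\title{Asymptotics of the Maximal Service Reward in Overloaded Queues with Long Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an overloaded single server queue with renewal arrivals, in which each job reveals its service time, reward and deadline on arrival. Raviv and Leshem stated that their MUD policy is optimal when the service time is constant and there are two rewards. We allow any joint law of the three attributes, bounded above and away from zero, and let the deadlines grow with a scale $d$. Inter-arrival times have an exponential moment. We find the least loss of an online policy, relative to the fluid bound, up to a change of $o(d)$ in the scale and a superpolynomially small error. An explicit policy, which uses the input law, attains this value to the same accuracy. When the reward per unit of work has a positive continuous density at the fluid threshold, the optimal loss is asymptotic to an explicit constant times $d^{-2}$, and to six times the loss of a clairvoyant scheduler. We also show that MUD is not optimal even for two rewards: its loss can exceed the optimum by an arbitrarily large factor.
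\end{abstract}

\section{Introduction}
A router that receives more traffic than it can forward has to choose which packets to lose. It usually knows the length, priority and deadline of each packet as soon as the packet arrives. Sending a cheap packet uses time that a valuable packet may need later, and discarding it may leave the link idle. This paper asks how much reward this dilemma must cost.

Without rewards, Earliest Deadline First (EDF) is optimal in several models \cite{panwar}. Kruk, Lehoczky, Ramanan and Shreve \cite{kruk} showed that in heavy traffic an EDF queue acts like a buffer whose size is the mean deadline. They also derived the lost work formula that appears below as $\beta$.

Raviv and Leshem \cite{rl} considered rewards and introduced the Maximum Utility with Dropping (MUD) policy. Their main result, Theorem~4 of \cite{rl}, states that MUD is optimal if the service time is constant, there are two rewards, and every deadline exceeds two service times. For general rewards and constant service time they compare MUD with EDF and similar policies. General service times are examined by simulation.

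For adversarial inputs in slotted time, the best deterministic competitive ratio is the golden ratio \cite{vesely}. For two rewards the deterministic and randomized ratios are both known and exceed one \cite{ew,dk}. Hajek and Seri \cite{hs} characterized policies that are optimal in a lexicographic sense. These results do not give the best reward for a random input.

For random inputs with finitely many classes near critical load, asymptotically optimal rejection and sequencing rules were found by Plambeck, Kumar and Harrison \cite{pkh} and by Atar and Shifrin \cite{as}. Qu and Varma \cite{qv} control the arrival rate of a Markovian queue and find the order of the mean queue length that a given loss requires.

The work closest to our formulas concerns Brownian motion. Ata, Harrison and Shepp \cite{ahs} solved the problem of controlling its drift in a finite interval, and our price function solves a Bellman equation of their type. Lifshits and Setterqvist \cite{ls} considered a quadratic cost in a strip of width $M$, where the best Markovian control pays $\pi^2/M^2$. Lifshits and Podchishchailov \cite{lp} showed that a clairvoyant control pays $\pi^2/(6M^2)$. Thus these two constants are not new. We prove that they, and their analogues for every reward law, govern the queue with hard deadlines. The main difficulty is that a scheduler is not an admission controller: it may keep every job and decide its fate after seeing on the order of $d$ further arrivals.

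Our model has the following features.
\begin{itemize}
\item Arrivals form a renewal process with an exponential moment, and the offered load exceeds one.
\item Service time, reward and scaled deadline are bounded above and away from zero. They may be dependent, discrete or continuous.
\item Service is non-preemptive, and the deadline scale $d$ is large.
\end{itemize}
The loss of a policy is the gap between its reward rate and the fluid bound. Theorem~\ref{T:main} places the optimal online loss between $\Phi(Kd+d^{19/20})$ and $\Phi(Kd-d^{19/20})$, up to an error $e^{-d^{1/20}}$. Here $K$ is a constant and $\Phi$ is the inverse of an explicit integral. The upper bound is attained by a policy that we call Workload Priced Admission (WPA). Theorem~\ref{T:off} gives a similar formula for the clairvoyant scheduler, and Theorem~\ref{T:const} evaluates the formulas.

Our optimality is asymptotic, whereas the statement in \cite{rl} is exact. That statement, however, is false under its own hypotheses (Theorem~\ref{T:mud}). We therefore replace it by a result that covers general rewards and service times.

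Section~\ref{S:model} sets up the model and Section~\ref{S:pol} recalls earlier policies. Section~\ref{S:wpa} defines WPA and Section~\ref{S:an} contains the analysis. Section~\ref{S:num} works out an example and Section~\ref{S:con} concludes.

\section{Queuing with rewards and long deadlines}\label{S:model}
Job $J_i$ arrives at time $t_i=A_1+\dots+A_i$. It has service time $B_i$, reward $W_i$ and deadline $D_i=dX_i$. The reward is earned if service begins by the expiry time $e_i=t_i+D_i$, after which the job cannot be started. We assume the following throughout.
\begin{enumerate}[label=A\arabic*]
\item $B_i$, $W_i$ and $D_i$ are revealed at time $t_i$.
\item The $A_i$ are positive and i.i.d., with $\E e^{aA}<\infty$ for some $a>0$. The time unit is chosen so that $\E A=1$.
\item The triples $(B_i,W_i,X_i)$ are i.i.d.\ and independent of the arrivals. They lie in $[B_{\min},b]\times[W_{\min},W_{\max}]\times[X_{\min},1]$, and the three lower bounds are positive.
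\item The queue is overloaded: $\E B>1$.
\end{enumerate}
There is one non-preemptive server, initially empty. An \emph{online} policy does not see future arrivals. It may know the laws, randomize, idle, and drop jobs at any time.

The laws are fixed and $d$ is sufficiently large. Positive constants $c,C$ depend only on the laws and may change from line to line. In estimates over $N$ jobs, $O(1)$ may depend on $d$ but not on $N$.

Let $R=W/B$ be the reward per unit of work and let $r$ be its essential supremum. Put
\[
\rho(y)=\E[B\1\{R>y\}],\qquad y^*=\min\{y\ge0:\rho(y)\le1\},\qquad V=\int_0^r\min(\rho(y),1)\,dy .
\]
Note that $0<y^*\le r$. For any schedule of $J_1,\dots,J_N$, let $S(y)$ be the served work with $R>y$. Then
\begin{equation}\label{E:layer}
\text{reward}=\int_0^rS(y)\,dy,\qquad \E S(y)\le N\min(\rho(y),1)+d+b .
\end{equation}
So the \emph{fluid bound} $V$ is an upper bound on every reward rate.

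\begin{definition}
Let $U_N^\pi$ be the reward that policy $\pi$ earns from $J_1,\dots,J_N$. Its loss is $L(\pi)=V-\liminf_N\E U_N^\pi/N$. The infimum over online policies is $L^*(d)$. The clairvoyant loss $L^\circ(d)$ is defined in the same way from the best schedule of $J_1,\dots,J_N$ in hindsight.
\end{definition}

To break ties in $R$, give each job an independent variable $\omega$, uniform on $[0,1]$. The \emph{rank} of the job is $\Theta=\rho(R)+\omega(\rho(R-)-\rho(R))$. Valuable jobs have small ranks. The rank has no atoms, and for $0\le u\le\E B$,
\begin{equation}\label{E:rank}
\E[B\1\{\Theta\le u\}]=u,\qquad R>y\Rightarrow\Theta\le\rho(y),\qquad R\le y\Rightarrow\Theta\ge\rho(y).
\end{equation}
Hence $F(u):=\E[W\1\{\Theta\le u\}]=\int_0^r\min(\rho(y),u)\,dy$, and $F(1)=V$. We write $I=\1\{\Theta\le1\}$ for the indicator of the jobs that the fluid solution serves. By \eqref{E:rank}, $I=1$ implies $R\ge y^*$ and $I=0$ implies $R\le y^*$.

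\begin{definition}
Let $\xi_u=B\1\{\Theta\le u\}-A$ and $K_u=\E[BX\1\{\Theta\le u\}]$. Put $\sigma^2=\operatorname{Var}\xi_1$, $K=K_1$ and
\[
g(y)=\int_{y^*}^y(1-\rho(v))\,dv,\qquad \Psi(\eta)=\frac{\sigma^2}{2}\int_0^r\frac{dy}{\eta+g(y)},\qquad \Phi=\Psi^{-1}.
\]
For $x,M>0$ put
\[
\beta(x,M)=\frac{x}{e^{2xM/\sigma^2}-1},\qquad \beta(0,M)=\frac{\sigma^2}{2M},\qquad \Lambda(M)=\int_0^r\beta(|1-\rho(y)|,M)\,dy .
\]
\end{definition}
Assumption A4 makes $I$ nonconstant, so $\sigma^2>0$. Also $0<K\le1$ and $|K_u-K|\le|u-1|$. The function $g$ is convex, nonnegative and Lipschitz, and it vanishes at $y^*$. Thus $\Psi$ is a decreasing bijection of $(0,\infty)$. The function $\beta$ decreases in both arguments.

Let $n=\lceil2d\rceil$. The unexpired work of rank at most $u$, whether served or not, is
\[
P_u(t)=\sum_lB_l\1\{\Theta_l\le u,\ t_l\le t<e_l\}.
\]
\begin{definition}
An index $i>n$ is $(u,\varepsilon)$-typical if:
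\begin{enumerate}[label=T\arabic*]
\item $t_{i-n}<t_i-d$ and $t_{i+n}>t_i+d$.
\item For every $[s,t]\subseteq[t_i-d,t_i+d]$, the work of rank at most $u$ arriving in $[s,t]$ is at most $u(t-s)+\varepsilon d$.
\item $|P_u(t)-K_ud|\le\varepsilon d$ for $t=t_i$ and for $t=e_i$.
\end{enumerate}
\end{definition}
\begin{lemma}\label{L:typ}
For $0\le u\le\E B$ and $d^{-1/3}\le\varepsilon\le1$, an index $i>n$ fails to be $(u,\varepsilon)$-typical with probability at most $Cd^2e^{-c\varepsilon^2d}$.
\end{lemma}
The proof is in the appendix.

\section{Scheduling Policies}\label{S:pol}
\subsection{Earliest Deadline First and static priority}
Whenever the server is free, EDF starts the unexpired waiting job with the earliest expiry time. Static priority (SP) starts a waiting job of highest reward and breaks ties by EDF. Both policies are deterministic, and neither idles while a job waits.

\subsection{Maximum Utility with Dropping}
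MUD \cite{rl} keeps its queue in EDF order. If an arrival would make some job late, MUD drops one job of least $R$ from the part of the queue that ends at the first late job. When the server is free, MUD starts the first job, unless the second has a larger $R$ and the first can afford to wait for it.

Thus MUD drops work only when the queue is full. In overload the queue stays nearly full, which leaves too little room for a burst of valuable jobs.

\section{Workload Priced Admission scheduling policy}\label{S:wpa}
WPA charges a price per unit of work and raises the price as the workload grows. The price function has the following form.

\begin{definition}
Let $\gamma\ge0$ be Lipschitz on $[y_0,y_1]$ and let $\eta,s>0$. A \emph{ramp} for $(\gamma,\eta,s)$ is a continuous function $p$ on $\mathbb R$ that equals $y_0$ up to some point, then solves $p'=2(\eta+\gamma(p))/s^2$ until it reaches $y_1$, and then stays at $y_1$. Its rising part has length $\frac{s^2}{2}\int_{y_0}^{y_1}dy/(\eta+\gamma(y))$.
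\end{definition}

Fix a sufficiently small constant $\mu_0\le\min(X_{\min}/10,\ \E B-1)$, and let $0<\mu\le\mu_0$. Define
\[
s_+^2=\sup_{|u-1|\le\mu}\E\big[\xi_u^2e^{4\mu|\xi_u|/\sigma^2}\big],\qquad
s_-^2=\inf_{|u-1|\le\mu}\E\big[\xi_u^2e^{-4\mu|\xi_u|/\sigma^2}\1\{|\xi_u|\le1/\mu\}\big].
\]
The event $\xi_u\ne\xi_1$ is independent of $A$ and has probability at most $\mu/B_{\min}$. Together with A2 this gives $|s_\pm^2-\sigma^2|\le C\mu$. In particular $s_\pm^2\ge\sigma^2/2$.

Let $\rho_\mu$ be $\rho$ clipped to $[1-\mu,1+\mu]$, and let $g_\mu(y)=\int_{y^*}^y(1-\rho_\mu(v))\,dv$. Given $\eta>0$, let $p$ be the ramp for $(g_\mu,\eta,s_+)$ from $0$ to $r$ that starts rising at $0$. Denote its rising part by $[0,H]$. The policy keeps a virtual workload $Q_i$, with $Q_1=0$.

\begin{tcolorbox}
\begin{center}WPA with parameters $\mu,\eta$\end{center}
On the arrival of $J_i$:
\begin{enumerate}
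\item Set $\alpha_i:=\1\{\Theta_i\le\rho_\mu(p(Q_i))\}$.
\item Admit $J_i$ if $\alpha_i=1$ and $Q_i\le H+\mu d$.
\item At the next arrival set $Q_{i+1}:=(Q_i+\alpha_iB_i-A_{i+1})^+$.
\end{enumerate}
When the server is free, apply EDF to the admitted jobs.
\end{tcolorbox}

Jobs that are not admitted may be dropped, or served when no admitted job waits. The analysis covers both choices, so forced idling is not needed. Each job costs one evaluation of the rank and the threshold, and $O(\log d)$ heap steps. Unlike MUD, the policy uses the input law. It randomizes only at atoms of $R$.

\section{WPA performance analysis}\label{S:an}
We first bound the loss of WPA and then prove the matching bound for all online policies. The clairvoyant scheduler and the special cases follow.

\subsection{Loss of WPA}
\begin{lemma}\label{L:ramp}
Let $p$ be a ramp for $(\gamma,\eta,s)$, where $\gamma$ is $\mu$-Lipschitz. Put $f=\eta+\gamma(p)$ and $h(z)=\int_0^zp$. For all $z$ and $x$,
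\[
f(z+x)\le f(z)e^{2\mu|x|/s^2},\qquad 0\le h(z+x)-h(z)-p(z)x\le f(z)\frac{x^2}{s^2}e^{2\mu|x|/s^2}.
\]
If $z$ and $z+x$ lie in the rising part, then also $h(z+x)-h(z)-p(z)x\ge f(z)\frac{x^2}{s^2}e^{-2\mu|x|/s^2}$.
\end{lemma}
\begin{proof}
Almost everywhere $0\le h''\le2f/s^2$, and $h''=2f/s^2$ on the rising part. Hence $|(\log f)'|\le2\mu/s^2$. Now apply Taylor's formula with integral remainder.
\end{proof}
The letters $f$ and $h$ always refer to the ramp under discussion.

We need two facts about $g_\mu$. For $u=\rho_\mu(y)$, the difference $F(u)-F(1)$ is unchanged if $\rho$ is replaced by $\rho_\mu$ in the integral for $F$. It therefore equals $(yu+\int_y^r\rho_\mu)-(y^*+\int_{y^*}^r\rho_\mu)$, which gives
\begin{equation}\label{E:F}
F(u)=V+g_\mu(y)+y(u-1)\qquad\text{for }u=\rho_\mu(y).
\end{equation}
Next let $y_-=\inf\{y\ge0:\rho(y)\le1+\mu\}$ and $y_+=\inf\{y:\rho(y)<1-\mu\}$. On $[y_-,y_+]$ we have $g=g_\mu$. Outside this interval, $g\ge g_\mu\ge\mu\operatorname{dist}(y,[y_-,y_+])$. With $\mathcal E=(\sigma^2/\mu)\log(1+\mu r/\eta)$, integration gives
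\begin{equation}\label{E:trunc}
\frac{\sigma^2}{2}\int_0^r\frac{dy}{\eta+g_\mu}\le\Psi(\eta)+\mathcal E,\qquad
\frac{\sigma^2}{2}\int_{y_-}^{y_+}\frac{dy}{\eta+g}\ge\Psi(\eta)-\mathcal E .
\end{equation}

Say that amounts of work $z_l\ge0$ \emph{fit in a buffer $M$} if
\begin{equation}\label{E:fit}
\sum_{l=j}^kz_l\le t_k-t_j+M\qquad\text{for all }j\le k .
\end{equation}
A set of jobs fits if this holds with $z_l=B_l$ on the set and $z_l=0$ elsewhere. The next lemma is a pathwise form of the buffer picture of \cite{kruk}.

\begin{lemma}\label{L:edf}
Let $d^{-1/3}\le\mu\le\mu_0$. Suppose that the admitted jobs have ranks at most $1+\mu$, fit in the buffer $(K-3\mu)d$, and are served by EDF with priority over all other jobs. Let $i$ be $(1-\mu,\mu)$-typical and $(1+\mu,\mu)$-typical. Suppose that every $J_l$ with $|l-i|\le n$ and $\Theta_l\le1-\mu$ is admitted. If $J_i$ is admitted, then it is served.
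\end{lemma}
\begin{proof}
Suppose that $J_i$ expires unserved at $e=e_i$. Call an admitted job urgent if its expiry time is at most $e$. Each urgent job waits during a closed interval. Let $[s,e]$ be the component of the union of these intervals that contains $[t_i,e]$. Then $s$ is an arrival time and the server is busy throughout $(s,e)$. Every job started in $(s,e)$ is urgent and arrived at or after $s$. So the urgent work arriving in $[s,e]$ is at least $e-s-b$.

If $s\ge e-d$, we use that all this work arrives in $[s,e-X_{\min}d]$. By T2 it is at most
\[
(1+\mu)(e-s-X_{\min}d)+\mu d\le e-s-\mu d<e-s-b,
\]
a contradiction.

If $s<e-d$, consider the jobs counted in $P_{1-\mu}(e)$. They arrive in $(s,e]$ and are not urgent. By T1 they are admitted, and by T3 their work is at least $(K-2\mu)d$. The admitted work arriving in $[s,e]$ is then at least $e-s-b+(K-2\mu)d$, which contradicts \eqref{E:fit}.
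\end{proof}

\begin{lemma}\label{L:wpa}
If $d^{-1/3}\le\mu\le\mu_0$ and $H\le(K-5\mu)d$, then $L(\mathrm{WPA})\le\eta+Cd^3e^{-c\mu^2d}$.
\end{lemma}
\begin{proof}
Given $Q_i=z$, the increment $\alpha_iB_i-A_{i+1}$ has the law of $\xi_u$, where $u=\rho_\mu(p(z))$. The function $h$ vanishes on the negative axis. Lemma~\ref{L:ramp}, the definition of $s_+$ and \eqref{E:F} give
\[
\E[h(Q_{i+1})-h(Q_i)\mid Q_i=z]\le p(z)(u-1)+\eta+g_\mu(p(z))=F(u)-V+\eta .
\]
Here $F(u)=\E[\alpha_iW_i\mid Q_i=z]$. Since $h\ge0=h(Q_1)$, summing gives $\E\sum_{i\le N}\alpha_iW_i\ge N(V-\eta)$.

While $Q\ge H$, the price is $r$ and $u=1-\mu$. Looking back to the last index at which $Q<H$, we get
\[
Q_i\le H+b+\max_{j\le i}\sum_{l=j}^{i-1}\big(B_l\1\{\Theta_l\le1-\mu\}-A_{l+1}\big).
\]
For small $c$ we have $\E e^{c\mu\xi_{1-\mu}}\le1$. The maximal inequality for nonnegative supermartingales then gives $\Pb(Q_i>H+\mu d)\le Ce^{-c\mu^2d}$. Only on this event can $J_i$ be refused although $\alpha_i=1$. Note that $\Theta_i\le1-\mu$ implies $\alpha_i=1$.

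Finally, $Q_k\ge\sum_{l=j}^{k-1}\alpha_lB_l-(t_k-t_j)$. Apply this to the last admitted job of an index interval. It shows that the admitted jobs fit in the buffer $H+\mu d+b\le(K-3\mu)d$. By Lemmas~\ref{L:typ} and~\ref{L:edf} and a union bound, for $i>n$ the probability that $\alpha_i=1$ and $J_i$ is not served is at most $Cd^3e^{-c\mu^2d}$.
\end{proof}

\begin{theorem}\label{T:up}
Assume A1--A4. For large $d$, WPA with $\mu=d^{-1/3}$ and $\eta=\max\{\Phi(Kd-d^{19/20}),\frac12e^{-d^{1/20}}\}$ satisfies
\[
L(\mathrm{WPA})\le\Phi(Kd-d^{19/20})+e^{-d^{1/20}}.
\]
\end{theorem}
\begin{proof}
By \eqref{E:trunc}, $H\le(1+C\mu)(Kd-d^{19/20}+Cd^{1/3+1/20})\le(K-5\mu)d$. Apply Lemma~\ref{L:wpa}.
\end{proof}
Unless stated otherwise, WPA now has these parameters.

\subsection{Loss of an arbitrary online policy}
Fix an online policy. A job is \emph{settled} when its service starts or, if it is never served, when it expires. A dropped job thus remains unsettled until its expiry. Let $Z(t)$ be the residual service time at $t$, plus the work of the arrived and unsettled jobs with $I=1$. Then
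\begin{equation}\label{E:Z}
0\le Z(t)\le b+P_1(t).
\end{equation}
The next lemma shows that confining $Z$ to an interval costs reward. To handle postponed decisions, we charge all decisions in a long block at one price, and we bound the gain of the policy at all prices simultaneously.

\begin{lemma}\label{L:conv}
Suppose that a fixed interval of length $M\le2d$ contains $Z(t_i)$ with probability at least $1-e^{-d^{1/8}}$, for all large $i$. Then
\[
L(\pi)\ge\Phi(M+d^{15/16})-e^{-d^{1/20}}.
\]
\end{lemma}
\begin{proof}
Put $\eta=\Phi(M+d^{15/16})\le1$. We may assume that $\eta\ge e^{-d^{1/20}}$. Let
\[
\mu=d^{-7/8},\qquad\delta=d^{-1/8},\qquad m=\lceil d^{3/2}\rceil,\qquad s^2=\sigma^2(1-C_0\delta)\ge\sigma^2/2 .
\]
The constant $C_0$ is chosen below, and the other constants do not depend on it. Let $p$ be a ramp for $(g,\eta,s)$ from $y_-$ to $y_+$. On this range $g$ is $\mu$-Lipschitz. By \eqref{E:trunc}, the rising part has length at least
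\[
(1-C_0\delta)\big(M+d^{15/16}-Cd^{7/8+1/20}\big)\ge M+2/\mu .
\]
Place it so that it covers the given interval with a margin $1/\mu$ on each side.

Since $g$ is monotone on each side of $y^*$, we have $3d\ge\Psi(\eta)\ge\frac{\sigma^2}{2}|y-y^*|/(\eta+g(y))$. Thus
\begin{equation}\label{E:dist}
|y-y^*|\le Cd\,(\eta+g(y))\qquad(0\le y\le r).
\end{equation}

\emph{Step 1: one block.} Consider the time block $(t_i,t_{i+m}]$, where $i$ is a multiple of $m$. Let $\mathcal D$ be the set of jobs with $I=1$ that expire unserved in the block. Let $\mathcal S$ be the set of jobs with $I=0$ that start service in it. Put
\[
\ell=\sum_{\mathcal D}W_l-\sum_{\mathcal S}W_l,\qquad
\chi=\text{idle time}+\sum_{\mathcal S}B_l-\sum_{\mathcal D}B_l,\qquad
\zeta=\sum_{l=i+1}^{i+m}(B_lI_l-A_l).
\]
With $z=Z(t_i)$ and $z'=Z(t_{i+m})$ we have $z'=z+\zeta+\chi$. The variable $\zeta$ has mean zero. It is independent of $z$ because the policy is online. For $y\ge0$ we have $\ell+y\chi\ge-\Gamma(y)$, where
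\[
\Gamma(y)=\sum_{\mathcal D}(yB_l-W_l)^++\sum_{\mathcal S}(W_l-yB_l)^+ .
\]
By convexity $h(z')\ge h(z+\zeta)+p(z+\zeta)\chi$. Hence
\begin{equation}\label{E:block}
\ell+h(z')-h(z)\ge h(z+\zeta)-h(z)-\Gamma(p(z+\zeta)).
\end{equation}

\emph{Step 2: a bound on $\Gamma$ at all prices.} Let $i>n$. Let $T(u)$ be the work of the jobs with index in $(i-n,i+m]$ and rank between $1$ and $u$. Its mean is $(m+n)|u-1|$. For $|u-1|\le\mu$ its variance is at most $Cd^{5/8}$. Call the block good if $t_{i-n}<t_i-d$ and
\[
T(u)\le(m+n)|u-1|+d^{3/8}\qquad\text{whenever }|u-1|\le\mu .
\]
Apply Bernstein's inequality on a grid of mesh at most $1/(m+n)$, and use the monotonicity of $T$ on each side of $1$. Together with Lemma~\ref{L:typ}, this shows that the block is bad with probability at most $e^{-cd^{1/8}}$.

In a good block, all jobs of $\mathcal D\cup\mathcal S$ have index in $(i-n,i+m]$. Let $y\in[y^*,y_+]$. The sum over $\mathcal S$ vanishes. By \eqref{E:rank}, a job of $\mathcal D$ contributes
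\[
B_l\int_{y^*}^y\1\{R_l\le v\}\,dv\le B_l\int_{y^*}^y\1\{\rho(v)\le\Theta_l\le1\}\,dv .
\]
For $y\in[y_-,y^*]$ the sum over $\mathcal D$ vanishes, and a job of $\mathcal S$ contributes at most $B_l\int_y^{y^*}\1\{1<\Theta_l\le\rho(v)\}\,dv$. In both cases, by \eqref{E:dist},
\begin{equation}\label{E:gain}
\Gamma(y)\le\Big|\int_{y^*}^yT(\rho(v))\,dv\Big|\le(m+n)g(y)+d^{3/8}|y-y^*|\le(1+C\delta)m(\eta+g(y))-m\eta .
\end{equation}
In any block, $\sup_{y\le r}\Gamma(y)\le C(m+\Xi)$, where $\Xi$ counts the arrivals in $(t_i-d,t_i]$. Since $\Pb(\Xi>k)\le e^d(\E e^{-A})^k$, we have $\E\Xi^2\le Cd^2$. By the Cauchy--Schwarz inequality, the bad event contributes at most $Cme^{-cd^{1/8}}$ to $\E\Gamma(p(z+\zeta))$.

\emph{Step 3: the effect of $\zeta$.} We have $\E\zeta^2=m\sigma^2$, $\E|\zeta|^3\le Cm^{3/2}$ and $\mu\sqrt m\le2\delta$. Assumption A2 gives $\E e^{8\mu|\zeta|/\sigma^2}\le C$. From $e^x\le1+xe^x$ and the Cauchy--Schwarz inequality, $\E e^{2\mu|\zeta|/s^2}\le1+C\delta$. Lemma~\ref{L:ramp} now gives
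\begin{equation}\label{E:f}
\E[f(z+\zeta)\mid z]\le(1+C\delta)f(z).
\end{equation}
If $z$ lies in the given interval, the same lemma gives
\begin{align}
\E[h(z+\zeta)-h(z)\mid z]&\ge\frac{f(z)}{s^2}\E\big[\zeta^2e^{-2\mu|\zeta|/s^2}\1\{|\zeta|\le1/\mu\}\big]\notag\\
&\ge\frac{f(z)}{s^2}\big(m\sigma^2-C\mu\E|\zeta|^3\big)\ge\frac{1-C\delta}{1-C_0\delta}\,mf(z).\label{E:noise}
\end{align}
For other $z$, the left side is nonnegative by convexity, and $f(z)\le C$.

Choose $C_0$ so large that the right side of \eqref{E:noise} exceeds $(1+C\delta)^2mf(z)$, with $C$ as in \eqref{E:gain} and \eqref{E:f}. Taking expectations in \eqref{E:block}, we obtain for all large $i$
\[
\E[\ell+h(z')-h(z)]\ge m\eta-Cme^{-cd^{1/8}} .
\]

\emph{Step 4: summation.} Let $N$ be a multiple of $m$. The jobs unsettled at $t_N$ have expected reward $O(1)$. Therefore $\E U_N^\pi\le NV-\sum_{\text{blocks}}\E\ell+O(1)$. The terms in $h$ telescope, and $\E h(Z(t_N))=O(1)$ by \eqref{E:Z}. Hence $\E U_N^\pi\le N(V-\eta+Ce^{-cd^{1/8}})+O(1)$.
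\end{proof}

\begin{theorem}[Main theorem]\label{T:main}
For every input satisfying A1--A4 and all large $d$,
\[
\Phi(Kd+d^{19/20})-e^{-d^{1/20}}\ \le\ L^*(d)\ \le\ L(\mathrm{WPA})\ \le\ \Phi(Kd-d^{19/20})+e^{-d^{1/20}} .
\]
\end{theorem}
\begin{proof}
Use \eqref{E:Z} and Lemma~\ref{L:typ} with $u=1$ and $\varepsilon=d^{-1/8}$. Every online policy then satisfies the hypothesis of Lemma~\ref{L:conv} with the interval $[0,Kd+d^{7/8}+b]$. This gives the lower bound. The upper bound is Theorem~\ref{T:up}.
\end{proof}
In particular, for every such input, WPA at deadline scale $d+3d^{19/20}/K$ does as well as any online policy at scale $d$, up to $2e^{-d^{1/20}}$.

\subsection{The clairvoyant case}
In this subsection $\mu=d^{-1/3}$. Fix $N$ and $M\in[Kd/2,2d]$. Let $G_u$ be the maximum of $\sum_{l\le N}z_l$ over amounts $0\le z_l\le B_l\1\{\Theta_l\le u\}$ that fit in the buffer $M$.

\begin{lemma}\label{L:buf}
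Uniformly in $|u-1|\le\mu$,
\[
N\beta(|u-1|,M+Cd^{2/3})-O(1)\le N\min(u,1)-\E G_u\le N\beta(|u-1|,M-Cd^{2/3})+O(1).
\]
\end{lemma}
\begin{proof}
Accept work greedily. The buffer content is $Y_i=\min\{(Y_{i-1}-A_i)^++B_i\1\{\Theta_i\le u\},M\}$, with $Y_0=0$. Let $O_i$ be the amount removed by the minimum. In a busy period with an overflow, \eqref{E:fit} is tight from the first job to the last overflow. Outside these disjoint index intervals, all work is accepted. So the greedy rule attains $G_u$, and
\[
N\min(u,1)-\E G_u=\sum_{i\le N}\E O_i-N(u-1)^+ .
\]
Let $\gamma(y)=(u-1)^+-(u-1)y$ on $[0,1]$. If $\eta=\beta(|u-1|,M')$, a ramp for $(\gamma,\eta,s)$ rises over a length $M's^2/\sigma^2$. Write $\xi=B_i\1\{\Theta_i\le u\}-A_i$.

For the upper bound take $s=s_+$ and the rising part $[b,M]$, so that $M'\ge M-Cd^{2/3}$. The function $h$ vanishes below $b$ and has slope one above $M$. Hence $O_i+h(Y_i)=h(Y_{i-1}+\xi)$. With $y=p(Y_{i-1})$, Lemma~\ref{L:ramp} gives
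\[
\E[O_i+h(Y_i)-h(Y_{i-1})\mid Y_{i-1}]\le y(u-1)+\eta+\gamma(y)=\eta+(u-1)^+ .
\]
For the lower bound take $s=s_-$ and the rising part $[-1/\mu,M+1/\mu]$, so that $M'\le M+Cd^{2/3}$. Now $O_i+h(Y_i)\ge h(Y_{i-1}+\xi)$, because $0\le p\le1$. Lemma~\ref{L:ramp} gives the last display with the inequality reversed. In both cases, sum over $i$ and use $0\le h(Y_i)\le M$.
\end{proof}

\begin{theorem}\label{T:off}
For every input satisfying A1--A4 and all large $d$,
\[
\Lambda(Kd+d^{3/4})-e^{-d^{1/4}}\le L^\circ(d)\le\Lambda(Kd-d^{3/4})+e^{-d^{1/4}} .
\]
\end{theorem}
\begin{proof}
Call a quantity negligible if it is at most $Ne^{-cd^{1/3}}+O(1)$. For $x\ge\mu$ and $M\ge Kd/2$, the quantity $N\beta(x,M)$ is negligible. So is the expected number of indices up to $N$ that are not $(1\pm\mu,\mu)$-typical.

\emph{Lower bound.} Let $M=(K+2\mu)d+b$. In any schedule, the served jobs with rank at most $1+\mu$ and $(1+\mu,\mu)$-typical index fit in the buffer $M$. It suffices to check \eqref{E:fit} when $J_k$ is such a job. Among these jobs with index in $[j,k]$, those started by $t_k$ have work at most $t_k-t_j+b$. The others are counted in $P_{1+\mu}(t_k)\le(K+2\mu)d$.

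Therefore, when $|\rho(y)-1|\le\mu$, we have $\E S(y)\le\E G_{\rho(y)}$ up to a negligible term. Apply Lemma~\ref{L:buf} at these levels and \eqref{E:layer} at all other levels, and integrate over $y$.

\emph{Upper bound.} Let $M=(K-3\mu)d-6b$. Condition \eqref{E:fit} is equivalent to the following: for every set of indices, $\sum z_l$ is at most the measure of the union of their windows $[t_l,t_l+M]$. This set function is monotone and submodular. So the amounts $0\le z_l\le B_l\1\{\Theta_l\le1+\mu\}$ that fit form a polymatroid. The greedy vector of a polymatroid maximizes the sum over every initial segment of the chosen order \cite{edmonds}. Ordering by rank, we obtain one vector $z$ with $\sum_{\Theta_l\le u}z_l=G_u$ for all $u\le1+\mu$.

By Lemma~\ref{L:buf}, the expected deficit $\E\sum_{\Theta_l\le1-\mu}(B_l-z_l)$ is negligible. It also bounds the deficit at every level $u<1-\mu$. Applying the lemma at the remaining levels gives, up to a negligible term,
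\[
\E\sum_lz_lR_l=\int_0^r\E G_{\min(\rho(y),1+\mu)}\,dy\ge N\big(V-\Lambda(Kd-d^{3/4})\big).
\]

We round $x_l=z_l/B_l$ to $\{0,1\}$ by the method of B\'ar\'any and Grinberg \cite{bg}. Let $v_l=(B_l,W_l,B_l\1\{\Theta_l\le1-\mu\})$ and scan the indices in order. Whenever four scanned coordinates are fractional, move them along a linear dependence of their vectors until one becomes $0$ or $1$. At the end set the remaining fractional coordinates to $0$. After index $k$ is scanned, $\sum_{l\le k}x_lv_l$ still has its original value, and at most three of its terms change later.

Admit the jobs rounded to $1$. They fit in the buffer $M+6b=(K-3\mu)d$, and their reward is at least $\sum z_lR_l-3W_{\max}$. The expected number of jobs of rank at most $1-\mu$ that are not admitted is negligible, even after multiplication by $2n+1$. By Lemma~\ref{L:edf}, EDF serves all admitted jobs except for a negligible expected number.
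\end{proof}

\subsection{Continuous and discrete reward cases}
\begin{theorem}\label{T:const}
Assume A1--A4 and let $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $|1-\rho(y)|\sim\kappa|y-y^*|^\nu$ as $y\to y^*$, where $\kappa,\nu>0$. With $q=1+\nu$,
\[
L(\mathrm{WPA})\sim L^*(d)\sim\Big(\frac q\kappa\Big)^{1/\nu}\Big(\frac{\pi\sigma^2}{q\sin(\pi/q)\,Kd}\Big)^{q/\nu}.
\]
When $\nu=1$, as when $R$ has a positive continuous density near $y^*$ and $\rho$ is differentiable at $y^*$,
\[
L(\mathrm{WPA})\sim L^*(d)\sim\frac{\pi^2\sigma^4}{2\kappa K^2d^2},\qquad L^\circ(d)\sim\frac{\pi^2\sigma^4}{12\kappa K^2d^2}.
\]
\item If the interval $\{y:\rho(y)=1\}$ has length $\Delta>0$, then $L(\mathrm{WPA})\sim L^*(d)\sim L^\circ(d)\sim\sigma^2\Delta/(2Kd)$.
\item If $\rho(y^*)<1<\rho(y^*-)$, then WPA with a suitable fixed $\mu$ and a suitable $\eta$ has loss at most $e^{-cd}$.
\end{enumerate}
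\end{theorem}
The density in the abstract is to be read as that of $R$ over the offered work, namely $-\rho'$. Its value at $y^*$ is the constant $\kappa$ for $\nu=1$. If $R$ takes finitely many values, then (ii) or (iii) applies. Case (ii) is the critically loaded regime familiar from \cite{kruk,pkh}.
\begin{proof}
(i) Here $0<y^*<r$ and $g(y)\sim\kappa|y-y^*|^q/q$. Monotonicity gives $|1-\rho(y)|\ge c|y-y^*|^\nu$ on $[0,r]$, which justifies dominated convergence below. Substituting $y-y^*=(q\eta/\kappa)^{1/q}x$, we get as $\eta\to0$
\[
\Psi(\eta)\sim\sigma^2\Big(\frac q\kappa\Big)^{1/q}\eta^{-\nu/q}\int_0^\infty\frac{dx}{1+x^q}
=\Big(\frac q\kappa\Big)^{1/q}\frac{\pi\sigma^2}{q\sin(\pi/q)}\,\eta^{-\nu/q}.
\]
Invert this and apply Theorem~\ref{T:main}. For $\nu=1$, substituting $y-y^*=x/M$ gives
\[
M^2\Lambda(M)\to2\int_0^\infty\frac{\kappa x\,dx}{e^{2\kappa x/\sigma^2}-1}=\frac{\pi^2\sigma^4}{12\kappa},
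\]
and Theorem~\ref{T:off} applies.

(ii) The zero set of $g$ has length $\Delta$. By bounded convergence, $\eta\Psi(\eta)\to\sigma^2\Delta/2$ and $M\Lambda(M)\to\sigma^2\Delta/2$. Apply Theorems~\ref{T:main} and~\ref{T:off}.

(iii) For small fixed $\mu$ we have $g_\mu(y)=\mu|y-y^*|$, so $H\le C\log(1+1/\eta)$. Lemma~\ref{L:wpa} applies with $\eta=e^{-c'd}$ for a small constant $c'>0$.
\end{proof}

\subsection{Constant service time and two rewards}
We return to the setting of \cite[Theorem 4]{rl}. Optimality there means that, almost surely, no other policy is ahead in cumulative reward in the limit.

\begin{theorem}\label{T:mud}
Let $0<\varepsilon\le1$. Let the arrivals be Poisson, with $B\equiv b=1+\varepsilon$ and $D\equiv d$. Let $W=2$ with probability $1/b$, and $W=1$ otherwise. Then, as $d\to\infty$,
\[
L(\mathrm{WPA})\sim L^*(d)\sim\frac1{2d},\qquad L(\mathrm{MUD})\ge\frac{1-o(1)}{2\varepsilon d},\qquad L(\mathrm{SP})\le\frac2{d-b}.
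\]
If $\varepsilon<1/4$ and $d$ is large, then $U_N^{\mathrm{SP}}-U_N^{\mathrm{MUD}}\to\infty$ almost surely.
\end{theorem}
\begin{proof}
Here $I=\1\{W=2\}$, $K=1$, $\sigma^2=b$ and $\Delta=1/b$. Hence $\Phi(M)\sim1/(2M)$, and the first claim is Theorem~\ref{T:const}(ii).

\emph{MUD.} A new job joins the tail of the queue. If it finds a workload of at most $d$, nothing is dropped. Otherwise one job is dropped, which restores feasibility. The exchange at the head preserves feasibility, so no other job is lost. The workload $Y_i$ just after the $i$th arrival therefore satisfies $Y_{i+1}\ge\min(Y_i-A_{i+1}+b,\,d)$. It follows that
\[
(d-Y_{i+1})^+\le\big((d-Y_i)^++A_{i+1}-b\big)^+ .
\]
The increments have mean $-\varepsilon$. The maximal inequality used in Lemma~\ref{L:wpa} gives $\limsup_i\Pb(Y_i<d-d^{7/8})\le e^{-cd^{7/8}}$.

The waiting work of reward $1$ is at most $P_b(t_i)-P_1(t_i)$. Thus
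\[
Y_i-P_b(t_i)+P_1(t_i)\le Z(t_i)\le b+P_1(t_i).
\]
By Lemma~\ref{L:typ} with tolerance $d^{-1/8}$, the hypothesis of Lemma~\ref{L:conv} holds for the interval $[(1-\varepsilon)d-3d^{7/8},\ d+2d^{7/8}]$. Its length is $(\varepsilon+o(1))d$, which gives the second claim.

\emph{SP.} Now let $Y_i$ be the time that a job of reward $2$ arriving at $t_i$ would have to wait. Such a job is lost exactly when $Y_i>d$. Put $\xi=bI_i\1\{Y_i\le d\}-A_{i+1}$. A job of reward $1$ starts only when no job of reward $2$ waits, so $Y_{i+1}\le\max(Y_i+\xi,b)$. Hence $\tilde Y_i=(Y_i-b)^+$ satisfies $\tilde Y_{i+1}\le(\tilde Y_i+\xi)^+$. Since $\E[\xi\mid Y_i]=-\1\{Y_i>d\}$ and $\E[\xi^2\mid Y_i]\le2$,
\[
\E\tilde Y_{i+1}^2\le\E\tilde Y_i^2+2-2(d-b)\Pb(Y_i>d).
\]
So the average of $\Pb(Y_i>d)$ over $i\le N$ is at most $1/(d-b)$. As $V=\E[WI]\le2$, the third claim follows.

Both policies start afresh after every inter-arrival time longer than $d+b$. By the renewal reward theorem, $U_N^\pi/N\to V-L(\pi)$ almost surely for each of them. For $\varepsilon<1/4$ and large $d$, the limit for SP is strictly larger.
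\end{proof}
This input has a constant service time, two rewards and deadlines longer than two service times. Moreover, SP belongs to the class of policies allowed in \cite{rl}. So Theorem~4 of \cite{rl} does not hold as stated.

\section{Numerical Example}\label{S:num}
We evaluate the formulas for one continuous input; no simulation is involved. The parameters are:
\begin{itemize}
\item Poisson arrivals of rate $1$ and service time $B\equiv2$;
\item deadline $D\equiv d$ and reward $W$ uniform on $[1,2]$.
\end{itemize}
Then $\rho(y)=4(1-y)$ on $[1/2,1]$. This gives $y^*=3/4$, $\kappa=4$, $\sigma^2=2$, $K=1$ and $V=7/8$. Both the best online reward rate and the rate of WPA equal $7/8-(\pi^2/2+o(1))d^{-2}$. The clairvoyant rate is $7/8-(\pi^2/12+o(1))d^{-2}$.

\section{Conclusion}\label{S:con}
Under A1--A4 and for long deadlines, one integral of the reward law determines the optimal online loss to the accuracy of Theorem~\ref{T:main}. A workload dependent price followed by EDF attains it. In cases (i) and (ii) of Theorem~\ref{T:const} the leading constant is exact, and postponing the decision to drop a job does not improve it. In case (iii) we have shown only that the loss is exponentially small. The best exponent in that case remains open.

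\appendix
\subsection{Proof of Lemma~\ref{L:typ}}
Let $\tau=c_0\varepsilon d$, where $c_0$ is a small constant. By Bernstein's inequality and a union bound, outside an event of probability $Cd^2e^{-c\varepsilon^2d}$ all $j\le k$ in $[i-n,i+n]$ satisfy
\[
|t_k-t_j-(k-j)|\le\tau,\qquad\Big|\sum_{l=j}^kB_l\1\{\Theta_l\le u\}-u(k-j+1)\Big|\le\tau .
\]
These inequalities imply T1 and T2.

For T3, condition on the attributes of $J_i$ and on arrival times that satisfy the first inequality. Then $t\in\{t_i,e_i\}$ is fixed. Apart from the term of $J_i$, the variable $P_u(t)$ is a sum of at most $2n$ independent terms in $[0,b]$. Their means are $\varphi((t-t_l)/d)$, where
\[
\varphi(x)=\E[B\1\{\Theta\le u,\ X>x\}]\,\1\{x\ge0\}.
\]
The function $\varphi$ is supported in $[0,1]$, has integral $K_u$, and has total variation at most $2b$. Replace $t_l$ by $t_i+l-i$, and then the sum by an integral. This changes the total mean by at most $C(\tau+1)$. For small $c_0$ the mean is therefore within $\varepsilon d/2$ of $K_ud$. Hoeffding's inequality completes the proof. \qed

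\subsection{List of Acronyms}
\noindent EDF: Earliest Deadline First.\\
MUD: Maximum Utility with Dropping.\\
SP: Static Priority.\\
WPA: Workload Priced Admission.

\end{document}
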